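# Which Direction? On the Vector Selected by Stochastic Gradient Descent with Moderate Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In overparameterized linear regression, *stochastic gradient descent* (SGD) with a moderate learning rate is known to converge along the large eigenvalue directions of the data matrix. The known proofs, however, apply only when the top eigenvector is essentially the longest training sample, so they cannot tell which of the two SGD follows. We show that in general it follows neither. For nearly orthogonal data, reshuffled SGD selects the top eigenvector of a *modified* Gram matrix, whose off-diagonal entries are multiplied by an explicit function of the learning rate and the batch size. This factor equals one for gradient descent, but for SGD it can be zero or negative. We then study the random design of Wu, Zou, Braverman and Gu, with $n$ samples in dimension $d$. SGD follows the top eigenvector if $d\gg n^2$, and is asymptotically *orthogonal* to it if $n^{5/3}\ll d\ll n^2$, for every moderate learning rate and every batch size up to $n/2$. At their learning rate, the linear scaling rule preserves the direction up to batch size $\sqrt d$ and no further. Both thresholds are sharp up to logarithms.

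## 1 Introduction

SGD and *gradient descent* (GD) reach the same interpolating solution of an overparameterized least squares problem, but they can arrive from different directions. Wu et al. (2021) discovered this *directional bias*. With a small learning rate, the Rayleigh quotient of the error tends to the smallest nonzero eigenvalue of the data matrix. With a moderate one, SGD drives it to the largest.

Their proof tracks the error along the *longest sample*. This sample is close to the *top eigenvector* because the gap between the two largest norms is assumed to dominate all correlations between samples. When the norms have a bounded density, that assumption needs $d$ of order at least $n^4$. The kernel extension of Luo et al. (2022) assumes diagonal dominance in the same way. Once the correlations matter, the two vectors separate, and we ask:

> *Which vector does SGD actually converge along?*

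Let $\eta$ be the learning rate, $b$ the batch size and $\lambda_1$ the largest squared norm of a sample. Our answer is that SGD selects its direction as if every inner product between distinct samples were multiplied by

$$\kappa_*=1-\lambda_1\eta\,\frac{n-b}{b(n-1)}.\tag{1}$$

Our contributions are as follows.

1. We prove this rule for nearly orthogonal data under a spectral gap condition that needs no gap between norms (Theorem 1). For unit-norm data, increasing $\eta$ past the zero of $\kappa_*$ switches SGD from the top eigenvector to the *bottom* one.
2. For the random design we prove the rule well below $d=n^2$ (Theorem 2), where the variance of a single epoch is far larger than the spectral gap.
3. We determine when different factors give the same direction and when they give orthogonal ones (Theorem 3). This yields the thresholds $d\approx n^2$ and $b\approx\sqrt d$ (Corollary 4).

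## 2 Preliminary

**Notation.** Limits are taken as $n\to\infty$, and $\ell=\log n$. Positive constants $c,C$ may change from line to line. We write $a\lesssim a'$ or $a=\tilde O(a')$ if $|a|\le \ell^Ca'$ for some $C$. We write $a\ll a'$ if $\ell^Ca/a'\to0$ for every $C$. The symbol $\asymp$ means equality up to constant factors, and "w.h.p." means with probability tending to one. Unmarked matrix norms are operator norms.

**Data.** The samples are $x_i=\sqrt{\lambda_i}\,\xi_i\in\mathbb R^d$, where $\|\xi_i\|=1$ and $1\ge\lambda_1\ge\dots\ge\lambda_n\ge\lambda_-$ for a constant $\lambda_-\in(0,1)$. The labels are $w_*^\top x_i$. Put

$$X=(x_1,\dots,x_n),\quad \Xi=(\xi_1,\dots,\xi_n),\quad \Lambda=\operatorname{diag}(\lambda_i),\quad E=\Xi^\top\Xi-I,\quad G=X^\top X .$$

In the **random design**, the $\xi_i$ are independent and uniform on the sphere. The $\lambda_i$ are the ordered values of an independent i.i.d. sample whose density on $[\lambda_-,1]$ is bounded above and below. This covers the data distribution in the synthetic experiment of Wu et al.

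**Algorithm.** Assume $b$ divides $n$. Each epoch draws a fresh uniform ordered partition of the samples into batches of size $b$. For each batch $\mathcal B$ in turn, it performs

$$w\leftarrow w-h\sum_{i\in\mathcal B}x_ix_i^\top(w-w_*),\qquad h:=2\eta/b .$$

GD is the case $b=n$. We call the learning rate *moderate* if

$$\frac{(1+c)\,b}{\lambda_1+\lambda_n}\le\eta\le Cb.\tag{2}$$

This range contains the window $b/\lambda_1<\eta<b/\lambda_2$ from which Wu et al. take their initial learning rate.

Let $v_k$ be the projection of $w-w_*$ onto the span of the data after $k$ epochs. We say that SGD **follows $g$ from epoch $k_0$** if

$$\max_{k_0\le k\le n^{\log n}}\sin\angle(v_k,g)\to0\quad\text{in probability.}$$

**Candidate directions.** For real $\kappa$, let $u_\kappa$ be a unit top eigenvector of

$$G_\kappa=\Lambda+\kappa\,(G-\Lambda),\qquad\text{and put}\qquad g_\kappa=Xu_\kappa/\|Xu_\kappa\| .$$

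Thus $g_0=\xi_1$ is the direction of the longest sample, and $g_1$ is the top eigenvector of the data matrix $XX^\top$.

## 3 Warming up: Two Correlated Samples

Take two unit vectors with a small inner product $e>0$, and let $b=1$. The data matrix $H=XX^\top$ has eigenvalues $1\pm e$. Averaged over the two orders, one epoch multiplies the error by

$$I-hH+\tfrac{h^2}{2}(H^2-H).$$

For fixed $\eta>1/2$, the corresponding eigenvalues have modulus

$$h-1\pm h(1-\eta)\,e+O(e^2).$$

So the correlation enters with the factor $1-\eta=\kappa_*$. The top eigenvector dominates for $\eta<1$, and the bottom one for $\eta>1$. At $\eta=1$ each step is a reflection. The two orders then give opposite rotations, whose average is a multiple of the identity.

## 4 Main Results

The proofs are in Appendix B.

### 4.1 The direction of SGD

**Theorem 1 (Nearly orthogonal data).** *Fix the data and a moderate learning rate. Let the direction of $v_0$ be uniform in the span of the data and independent of the shuffles. Suppose that the two largest eigenvalues of $G_{\kappa_*}$ differ by at least $\delta\in[n^{-C},1]$, and that $\|E\|^2\ll\delta$. Then SGD follows $g_{\kappa_*}$ from epoch $\ell^3/\delta$.*

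**Remark 1 (Reversal).** The gap need only exceed the *square* of $\|E\|$, so the correlations alone can create it. For unit-norm data, $G_\kappa=I+\kappa E$. Under the hypotheses of the theorem, SGD with $b=1$ therefore follows the top eigenvector for $1/2<\eta<1$. For $\eta>1$, where every step overshoots, the error grows along the eigenvector of the *smallest* nonzero eigenvalue.

In the random design, the norms are spaced at scale $1/n$ and $\|E\|^2\approx n/d$. With a gap of order $1/n$, Theorem 1 needs $d\gg n^2$. The next theorem goes below this dimension.

**Theorem 2 (Random design).** *Let $\kappa$ be deterministic and bounded, and fix any $w_0\ne w_*$. Let $\eta$, which may depend on the norms, satisfy (2) and $|\kappa_*-\kappa|\lesssim1/n$ w.h.p. If*

$$d\gg n^{3/2}+|\kappa|^{2/3}n^{5/3},$$

*then SGD follows $g_\kappa$ from epoch $n\ell^4$.*

**Theorem 3 (Geometry of the directions).** *In the random design, let $d\gg n$ and let $\kappa,\kappa'$ be deterministic and bounded.*

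*(a) If $|\kappa|\ll\sqrt d/n$, then $|\langle g_\kappa,\xi_1\rangle|\to1$ in probability.*

*(b) If $|\kappa|\gg\sqrt d/n$, then $u_\kappa$ is spread over about $M=\kappa^2n^2/d$ of the longest samples. Precisely, $\max_ju_{\kappa,j}^2\lesssim1/M$ and $\sum_jj\,u_{\kappa,j}^2\lesssim M$ w.h.p.*

*(c) If $|\kappa|\gg\sqrt d/n$, $|\kappa'|\le|\kappa|$ and $|\kappa-\kappa'|\ge c|\kappa|$, then $\langle g_\kappa,g_{\kappa'}\rangle\to0$ in probability.*

### 4.2 Effects of the dimension and the batch size

**Corollary 4.** *Consider the random design with $b\le n/2$, from epoch $n\ell^4$ on.*

*(i) Let $\eta$ be deterministic and moderate.*
- *If $d\gg n^2$, SGD follows the top eigenvector.*
- *If $n^{5/3}\ll d\ll n^2$, SGD follows a direction asymptotically orthogonal to the top eigenvector.*

*(ii) Let $\eta=b$, or let $\eta\in(b/\lambda_1,b/\lambda_2)$ be a function of the norms. Suppose $n^{3/2}+nb^{2/3}\ll d\ll n^2$. Then SGD follows a direction asymptotically orthogonal to the top eigenvector.*
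- *If $b\ll\sqrt d$, this is the direction of the longest sample.*
- *If $b\gg\sqrt d$, it is asymptotically orthogonal to the longest sample. It is also asymptotically orthogonal to the direction obtained with $(2\eta,2b)$, whenever $2b$ divides $n$.*

**Remark 2.** For example, take $b=\eta=1$ and $d=\lceil n^{7/4}\rceil$. Every step is then a relaxed projection, so SGD converges. It approaches its limit along the longest sample, asymptotically at a right angle to the top eigenvector.

**Remark 3 (Relation to Wu et al.).** The eigenvector equation gives $\|(\lambda_1I-\Lambda)u_\kappa\|=O(\|E\|)$. Hence the Rayleigh quotient of every $g_\kappa$ is within $O(\|E\|)$ of the maximum. The Rayleigh quotient conclusion of Wu et al. thus persists in our regime, although it no longer identifies a vector. By the same bound and (5) below, a bounded number of annealing epochs with $\eta'\le(1-c)b/(2\lambda_1)$ changes the direction by $o(1)$.

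## 5 Related Work

**Directional bias.** The closest results are those of Wu et al. (2021) and Luo et al. (2022), in whose regimes the top eigenvector is determined by a single sample. Nakkiran (2020) and Beugnot et al. (2022) study GD with a large learning rate, which preserves the eigenspaces of the data matrix. Steinerberger (2021) shows that randomized Kaczmarz favors small singular vectors. Wang and Wu (2023) show that independent sampling noise makes SGD escape sharp minima along flat directions. The reversal in Remark 1 has a different cause, since it is already present in the mean of an epoch.

**Random reshuffling.** Smith et al. (2021) and Beneventano (2023) derive implicit regularizers for the mean iterate. Lok et al. (2024) express the mean least squares iterate through a symmetric noncommutative polynomial in the batch covariances, and observe that linear scaling can fail at large steps. We identify the direction of an individual run. Our starting formula (5) is the classical triangular form of an over-relaxation sweep; see Oswald and Zhou (2017).

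**Random matrices.** The matrix $G_\kappa$ is a Wishart version of the Rosenzweig–Porter model. Parts (a) and (b) of Theorem 3 are edge analogues of the known localization transition in that model (von Soosten and Warzel, 2019; Benigni, 2020; see also Cipolloni et al., 2026). Cipolloni et al. (2024) prove decorrelation of *bulk* eigenvectors of differently deformed Wigner matrices. We need the extreme eigenvector of a different ensemble and give a direct proof. Its last step is the counterpart of their two-body stability bound.

## 6 Discussions

**Scaling rules.** By (1), the direction depends on $(\eta,b)$ only through $\eta(n/b-1)$. This is the *noise scale* that Smith and Le (2018) derived from a diffusion approximation. Here it appears at learning rates that are not small. At $\eta\approx b$, linear scaling leaves $\kappa_*\approx b/n$. This small remainder changes the direction as soon as $b\gg\sqrt d$.

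**Which samples are fitted last.** The residual $X^\top g_\kappa$ is parallel to $u_\kappa+O(\|E\|)$. In the setting of Corollary 4(ii), almost all the remaining training loss therefore lies on one sample when $b\ll\sqrt d$. When $b\gg\sqrt d$, it is shared by about $b^2/d$ samples.

**Key technical challenges.** Alignment takes about $n$ epochs, and each epoch has a fluctuation of squared norm up to about $n/d$. The standard bound for random matrix products (Huang et al., 2022) therefore stops at $d\approx n^2$. We use its martingale inequality together with an extra fact: the large part of the fluctuation always passes through modes that the mean damps quickly. The second-order term of the mean also exceeds the gap. We show that it is nearly scalar on the slow modes.

## 7 Conclusion and Future Work

With a moderate learning rate, reshuffled SGD selects the top eigenvector of a Gram matrix with rescaled correlations. The longest sample and the top eigenvector of the data matrix are two members of this family of directions.

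Our results require nearly orthogonal data and cover $n^{\log n}$ epochs. We have not shown that the lower bound on $d$ in Theorem 2 is necessary, and the direction of SGD below it remains open.

## A Preliminaries

### A.1 Additional notations

Let $B_{[j]}$ denote the leading $j\times j$ submatrix of $B$. Let $\mu$ be the top eigenvalue of $G_\kappa$, so that $0\le\mu-\lambda_1\le|\kappa|\|E\|$. Define

$$D=\operatorname{diag}(D_j)=\lambda_1\Lambda^{-1}-I,\qquad \Delta=D+\tfrac{\ell}{n}I,$$

$$J=\Lambda^{-1/2}(\mu I-G_\kappa)\Lambda^{-1/2}=\mu\Lambda^{-1}-I-\kappa E .$$

Then $J\succeq0$ and $J\succeq D-\kappa E$. In the random design we put $\epsilon=\sqrt{n/d}$, and we always assume $d\gg n$.

### A.2 Lemmas

We use three known results.

**(T1)** (Ricard and Xu, 2016; Huang et al., 2022.) For $p\ge2$ and a random $n\times n$ matrix $Y$, let $\|Y\|_{(p)}=(\frac1n\mathbb E\|Y\|_{S_p}^p)^{1/p}$, where $S_p$ is the Schatten norm. Martingale differences $Y_k$ satisfy $\|\sum_kY_k\|_{(p)}^2\le(p-1)\sum_k\|Y_k\|_{(p)}^2$.

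**(T2)** (Ledoux, 2001.) In the random design, if $f(\Xi)$ is $1$-Lipschitz for the Frobenius norm, then $\mathbb P(|f-\mathbb Ef|>a)\le2e^{-cda^2}$.

**(T3)** Let $\Xi_S$ consist of $s\le n$ independent uniform unit vectors, and fix matrices $Q\succeq0$ and $B$. For any prescribed $C$, with probability at least $1-n^{-C}$,

$$\Big\|\Xi_S^\top Q\,\Xi_S-\tfrac{\operatorname{tr}Q}{d}I\Big\|\lesssim\frac{\sqrt s\,\|Q\|_F+s\|Q\|}{d},$$

$$\Big\|B\big(\Xi_S\Xi_S^\top-\tfrac sdI\big)B^\top\Big\|\lesssim\frac{\sqrt s\,\|B\|\|B\|_F+\|B\|_F^2}{d}.$$

For $\mathcal N(0,I/d)$ columns, the first bound is the Hanson–Wright inequality on a net, and the second is due to Koltchinskii and Lounici (2017). Normalizing the columns rescales them by $1+\tilde O(d^{-1/2})$, and both bounds absorb this change.

The lemmas below and in Appendix B are proved in Appendix C.

**Lemma 1.** *In the random design, for deterministic bounded $\kappa$, the following hold w.h.p.*

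*(a) $1-\lambda_1\lesssim1/n$ and $D_2\ge1/(n\ell)$. For all $j$, $\Delta_{jj}\asymp(j+\ell)/n$ and $D_{j+1}-D_j\lesssim1/n$.*

*(b) $\|E_{[j]}\|\lesssim\epsilon\sqrt{j/n}$ for all $j$.*

*(c) The two largest eigenvalues of $G_\kappa$ differ by at least $1/(n\ell)$.*

**Lemma 2.** *Assume Lemma 1(a) holds. If $\|B_{[j]}\|\le a\sqrt{j/n}$ for all $j$, then $B=\Delta^{1/2}Y+Y'\Delta^{1/2}$ with $\|Y\|,\|Y'\|\lesssim a$.*

In particular, on the event of Lemma 1,

$$|y^\top Ey|\lesssim\epsilon\,\|\Delta^{1/2}y\|\,\|y\|\qquad\text{for all }y.\tag{3}$$

Insert (3) into $\Delta\preceq J+\kappa E+\frac\ell nI$ and solve the resulting quadratic inequality. This gives

$$\|\Delta^{1/2}y\|\lesssim\|J^{1/2}y\|+(n^{-1/2}+|\kappa|\epsilon)\|y\| .\tag{4}$$

## B Missing Proofs for the Theorems in Main Text

### B.1 The direction of SGD

**One epoch.** Fix data with $\|E\|\ll1$. In this subsection $\mathbb E$ averages over the shuffle. Put

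$$\bar G=I+E,\qquad \Omega=h\Lambda,\qquad \theta=\frac{b-1}{n-1},$$

so that $\kappa_*=1-(1-\theta)h\lambda_1/2$. The matrix $O=\Xi\bar G^{-1/2}$ is an isometry from $\mathbb R^n$ onto the span of the data. Write $v_k=Oy_k$.

For an ordered partition $\pi$, let $L_{ij}=E_{ij}$ if $j$ lies in an earlier batch than $i$, and let $L_{ij}=0$ otherwise. Two samples share a batch with probability $\theta$, so $\mathbb EL=\frac{1-\theta}2E$.

Bisect the list of batches repeatedly. This writes $L_{[j]}$ as a sum of at most $\lceil\log_2n\rceil$ matrices, each a direct sum of submatrices of $E_{[j]}$. Hence $\|L_{[j]}\|\lesssim\|E_{[j]}\|$ for every $\pi$ and $j$.

An epoch maps $v$ to $v-\Xi a$, where $a_i=h\lambda_i\big(\xi_i^\top v-(La)_i\big)$. In coordinates it maps $y$ to $-N_\pi y$, with

$$N_\pi=\bar G^{1/2}(\Omega^{-1}+L)^{-1}\bar G^{1/2}-I.\tag{5}$$

Reversing the batches transposes $L$, so $N=\mathbb EN_\pi$ is symmetric. Define $\mathcal R$ by

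$$\big[\mathbb E(\Omega^{-1}+L)^{-1}\big]^{-1}=\Omega^{-1}+\tfrac{1-\theta}2E+\mathcal R .$$

The Neumann series gives $\|\mathcal R\|\lesssim\|E\|^2$. For any $\kappa$ and any scalar $r$, substitution yields the exact identity

$$\tilde K:=h\mu\,(I+N)^{-1}-(1+h\mu r)I=\bar G^{-1/2}(J+V)\,\bar G^{-1/2},\tag{6}$$

where

$$V=\beta E+h\mu(\mathcal R-rI),\qquad\beta=\kappa-\kappa_*+\tfrac{(1-\theta)h}{2}(\mu-\lambda_1)-h\mu r.\tag{7}$$

Choosing $\kappa=\kappa_*$ removes the first-order part of $V$. This is the origin of (1).

**Lemma 3 (Long products).** *Let $A$ be a symmetric $n\times n$ matrix with $\|A\|\le1$. Put $\Gamma=I-A^2$ and $W=(\Gamma+\tau^2I)^{1/2}$, where $0<\tau\le C$. Let $Z_k=WY_k+Y_k'W$ be independent and centered, with $\|Y_k\|,\|Y_k'\|\le a$. Suppose that $T\le n^C$ and $a^2(1+T\tau^2+Ta^2)\ll1$. Then there is $\omega=o(1)$ such that, for every $k\le T$,*

$$\mathbb P\big(\|(A+Z_k)\cdots(A+Z_1)-A^k\|>\omega\big)\le ne^{-2\ell^2}.$$

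**Proposition 5.** *Fix data with $\|E\|\lesssim\epsilon\ll1$, a moderate learning rate and a bounded $\kappa$. Let the top gap of $G_\kappa$ be at least $\delta\in[n^{-C},1]$. Let $y_0$ have uniform direction, independent of the shuffles. Assume:*

*(H1) For some $r$ and some $\alpha=o(1)$, we have $\pm V\preceq\alpha(J+\delta I)$.*

*(H2) There are a diagonal matrix $U$ and $\tau\in[\epsilon+\sqrt\delta,\,C]$ with $\epsilon^2\tau^2\ll\delta$ and $\|Uy\|\lesssim\|J^{1/2}y\|+\tau\|y\|$ for all $y$. Moreover, every $L$ equals $UY+Y'U$ for some $Y,Y'$ of norm $\tilde O(\epsilon)$.*

*Then SGD follows $g_\kappa$ from epoch $\ell^3/\delta$.*

*Proof.* **Step 1: the top eigenvector of the mean.** Let $K=\bar G^{-1/2}J\bar G^{-1/2}\succeq0$. Its kernel is spanned by $\bar G^{1/2}\Lambda^{1/2}u_\kappa=O^\top Xu_\kappa$. Its next eigenvalue is at least $\delta/\|G\|\ge\delta/2$. By (H1),

$$\pm(\tilde K-K)\preceq\alpha(K+2\delta I).$$

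Hence the smallest eigenvalue $\tilde k$ of $\tilde K$ satisfies $|\tilde k|\le2\alpha\delta$, and the next one exceeds it by at least $\delta/4$. The unit eigenvector $e$ for $\tilde k$ satisfies $(1-\alpha)e^\top Ke\le4\alpha\delta$. Therefore $\sin\angle(Oe,g_\kappa)=o(1)$.

We have $N=\Omega-I+o(1)$. By (2), the top eigenvalue $\rho$ of $N$ satisfies $\rho\asymp1$. Every eigenvalue $\nu$ of $N$ satisfies $\rho+\nu\asymp1$ and $1+\nu\asymp1$. By (6), $e$ is then the top eigenvector of $N$, and

$$1-\frac{\nu^2}{\rho^2}\asymp\rho-\nu\asymp\frac1{1+\nu}-\frac1{1+\rho}.$$

So $A=N/\rho$ has norm one, and $\Gamma=I-A^2$ lies between constant multiples of $\tilde K-\tilde kI$. Consequently

$$\|A^k-ee^\top\|\le(1-c\delta)^k,\qquad K\preceq C(\Gamma+\delta I).\tag{8}$$

**Step 2: the fluctuation.** Let $W=(\Gamma+\tau^2I)^{1/2}$. By (8),

$$\|J^{1/2}y\|=\|K^{1/2}\bar G^{1/2}y\|\le\|K^{1/2}y\|+C\|E\|\|y\|\lesssim\|Wy\| .$$

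Thus (H2) gives $\|UW^{-1}\|=\|W^{-1}U\|\lesssim1$. Expanding (5),

$$N_\pi-N=-\Omega(L-\mathbb EL)\Omega+\tilde O(\epsilon^2).$$

Since $\Omega$ commutes with $U$, the first term has the form $WY+Y'W$ with $\|Y\|,\|Y'\|\lesssim\epsilon$. So does the second, because $\|W^{-1}\|\epsilon^2\le\epsilon$. Hence Lemma 3 applies to $Z=(N_\pi-N)/\rho$, with $a\lesssim\epsilon$ and $T=\lceil\ell/\delta\rceil$.

**Step 3: iteration.** Cut the first $n^{\log n}=\exp(\ell^2)$ epochs into blocks of length $T$. Take a union bound in Lemma 3 and use (8). For some $\omega=o(1)$, w.h.p.:

- the product of the first $k$ matrices $N_\pi/\rho$ of any block is within $\omega$ of $A^k$;
- the product $B$ over any full block is within $\omega$ of $ee^\top$.

If $y$ is a unit vector with $|\langle y,e\rangle|\ge3/4$, then $\|By\|\ge1/2$ and $\sin\angle(By,e)\le2\omega$. Also, the second exterior power satisfies $\|\wedge^2B\|\le2\omega$.

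Let $\Pi$ be the product of the first $j=\lceil\ell\rceil$ blocks. By induction, $\|\Pi e\|\ge2^{-j}$ and $\sin\angle(\Pi e,e)\le2\omega$. Normalize $\|y_0\|=1$. Since $y_0$ is uniform, $\|\Pi y_0\|\ge\|\Pi\|/n$ w.h.p. Therefore

$$\sin\angle(\Pi y_0,\Pi e)\le\frac{\|\wedge^2\Pi\|}{\|\Pi y_0\|\,\|\Pi e\|}\le n(8\omega)^j=o(1).$$

At the end of each later block, the sine of the angle to $e$ is at most $2\omega$. Inside a block it is $o(1)$, because $Ae=e$ and $\|A\|=1$. Finally, $jT\le\ell^3/\delta$. ∎

**Proof of Theorem 1.** Take $\epsilon=\|E\|$, $\kappa=\kappa_*$, $r=0$, $U=I$ and $\tau=2$. By (7), $\|V\|\lesssim\epsilon^2\ll\delta$, which gives (H1). Condition (H2) holds with $Y=L$ and $Y'=0$. Apply Proposition 5. ∎

For Theorem 2 we need to know that $\mathcal R$ is nearly scalar on the longest samples.

**Lemma 4.** *In the random design, condition on norms satisfying Lemma 1(a), and fix $h\asymp1$. There is $r=\tilde O(\epsilon^2)$ such that w.h.p. $\|(\mathcal R-rI)_{[j]}\|\lesssim\epsilon^2\sqrt{j/n}$ for all $j$.*

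**Proof of Theorem 2.** By rotation invariance, $O$ is a uniform orthonormal frame independent of $(\Lambda,E)$. So, given $(\Lambda,E)$, the vector $y_0=O^\top(w_0-w_*)$ has uniform direction. Work on the events of Lemmas 1 and 4, and take

$$\delta=\frac1{n\ell},\qquad U=\Delta^{1/2},\qquad\tau=\epsilon+n^{-1/2}.$$

The factorization of $L$ follows from Lemmas 1(b) and 2, and the bound on $\|Uy\|$ follows from (4). Also $\epsilon^2\tau^2\ll\delta$, because $d\gg n^{3/2}$. This proves (H2).

By (7), $|\beta|\lesssim\epsilon+1/n$. Lemmas 1(b), 2 and 4 then give

$$|y^\top Vy|\lesssim(\epsilon+1/n)\,\epsilon\,\|\Delta^{1/2}y\|\,\|y\| .$$

Apply (4) and the bound $\|y\|^2\le\delta^{-1}y^\top(J+\delta I)y$. We obtain the inequality in (H1) with

$$\alpha\lesssim(\epsilon+1/n)\,\epsilon\sqrt n\,(1+|\kappa|\epsilon\sqrt n)\lesssim\frac{n^{3/2}}d+\frac{|\kappa|n^{5/2}}{d^{3/2}}+\epsilon\ll1 .$$

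Proposition 5 completes the proof. ∎

### B.2 The geometry of the directions

Condition on norms satisfying Lemma 1(a), and work on the event of Lemma 1(b). For real $x$ and $\kappa$, define

$$R=(xI+D-\kappa E)^{-1},\qquad t=\frac{\kappa^2n}{d},\qquad m=\frac tn\operatorname{tr}R,\qquad z=x-m .$$

Primes denote the same objects for a second pair $(x',\kappa')$. For an interval $S$ of indices, let $R^S$ be the inverse of the submatrix of $xI+D-\kappa E$ indexed by $S^c$. Let $a=E_{S^c,S}=\Xi_{S^c}^\top\Xi_S$.

**Lemma 5.** *Let $d\le n^2$. W.h.p. the following hold simultaneously for all intervals $S$ of size $s\le n/2$, all $\sigma\ge1/n$, and all bounded parameters with $0\prec R,R'\preceq I/\sigma$:*

$$\|E_{S,S}\|\lesssim\sqrt{s/d},\qquad\|\kappa^2a^\top R^Sa-mI\|\lesssim\frac tn\Big(\sqrt s\,\|R\|_F+\frac s\sigma\Big)+\epsilon m,\tag{9}$$

$$\sigma^2\big\|R^S\big(aa^\top-\tfrac sdI\big)R'^S\big\|\lesssim\frac{\sqrt{s\varrho}+\varrho+\epsilon s}{d},\qquad\varrho:=\sigma^2\big(\|R\|_F^2+\|R'\|_F^2\big).\tag{10}$$

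The next lemma is deterministic on this event, so its $\kappa$ may depend on the data.

**Lemma 6 (The spectral edge).** *Let $\kappa$ be bounded and let $\ell^{C_1}/n\le\sigma\ll t$, where $C_1$ is a large constant. Choose $x$ so that the smallest eigenvalue of $xI+D-\kappa E$ is $\sigma$. Define $\psi\in\mathbb R^n$ by $\psi_j=\kappa/\big(\sqrt d\,(z+D_j)\big)$. Then*

$$z\ge ct,\qquad m\lesssim t,\qquad\max_jR_{jj}\le C/t,\qquad\|\psi\|^2\le\min\{1+o(1),\,Ct/z\}.$$

*If also $\sigma\gg1/n$, then $\sigma^2\|R\|_F^2\ll n\sigma$.*

**Proof of Theorem 3.** Let $\varphi$ be the unit vector along $\Lambda^{1/2}u_\kappa$. Then $J\varphi=0$, $\varphi_j^2\asymp u_{\kappa,j}^2$ and $g_\kappa=\Xi\varphi/\|\Xi\varphi\|$. Since $\|E\|=o(1)$, it suffices to prove the claims for $\varphi$ and its counterpart $\varphi'$. By (4),

$$\|\Delta^{1/2}\varphi\|\lesssim n^{-1/2}+|\kappa|\epsilon.\tag{11}$$

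**(a)** By $J\succeq D-\kappa E$, (3) and (11),

$$\varphi^\top D\varphi\lesssim|\kappa|\epsilon\,(n^{-1/2}+|\kappa|\epsilon)\ll1/n .$$

Since $D_j\ge1/(n\ell)$ for $j\ge2$, we get $\varphi_1^2\to1$.

**(b)** Now $t\gg1/n$ and $d\ll n^2$. Because $J=\frac\mu{\lambda_1}(D+I)-I-\kappa E$, the vector $\varphi$ is the bottom eigenvector of $D-(\kappa\lambda_1/\mu)E$. From here on we rename $\kappa\lambda_1/\mu=(1+o(1))\kappa$ as $\kappa$, and do the same for $\kappa'$.

Lemma 6 with $\sigma=\ell^{C_1}/n$ gives $\varphi_j^2\le\sigma R_{jj}\lesssim1/(nt)$. Inequality (11) gives $\sum_jj\varphi_j^2\lesssim nt$. Since $nt\asymp M$, this proves (b).

**(c)** Let $q=\langle\varphi,\varphi'\rangle$. By part (b), (11) and $\operatorname{tr}\Delta^{-1}\lesssim n$,

$$|q|\le\|\Delta^{-1/2}\varphi\|\,\|\Delta^{1/2}\varphi'\|\lesssim(nt)^{-1/2}+|\kappa'/\kappa| .$$

We may therefore assume $|\kappa'|\ge\ell^{-C}|\kappa|$ for some constant $C$.

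Apply Lemma 6 to both $\kappa$ and $\kappa'$ with $\sigma=\sqrt{t/n}$, noting that $1/n\ll\sigma\ll\min(t,t')$. It gives $\varrho\ll n\sigma$, so we can choose an integer $s$ with $\varrho\ll s\ll n\sigma$. Partition the indices into intervals $S$ with sizes in $[s,2s]$. All errors below are uniform in $S$.

Put $\hat\varphi=\sigma R^S\varphi_{S^c}$. The two block rows of $(xI+D-\kappa E)\varphi=\sigma\varphi$ give

$$\varphi_{S^c}=\hat\varphi+\kappa R^Sa\,\varphi_S,$$

$$\big[(x-\sigma)I+D_{S,S}-\kappa E_{S,S}-\kappa^2a^\top R^Sa\big]\varphi_S=\kappa a^\top\hat\varphi .$$

Fix $i\in S$. By (9), Lemma 1(a) and the choice of $s$, the bracket equals $(z+D_i)I+o(t)$. Since $z\ge ct$,

$$\varphi_S=\sqrt d\,\psi_i\,(I+o(1))\,a^\top\hat\varphi.\tag{12}$$

By (10) with $R'=R$, we have $\|\sigma R^Sa\|\le C\sqrt{s/d}$. Also $|\psi_i|\le C/\sqrt{nt}$. Hence

$$\|a^\top\hat\varphi\|\le C\sqrt{\frac sd},\qquad\|\varphi_S\|\le C\sqrt{\frac s{nt}}=o(1),\qquad\|\varphi_{S^c}-\hat\varphi\|\le\frac{Cs}{n\sigma}=o(1).$$

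The same holds for $\varphi'$, so $\langle\hat\varphi,\hat\varphi'\rangle=q+o(1)$. Now (10) gives

$$\langle a^\top\hat\varphi,a^\top\hat\varphi'\rangle=\frac{|S|}d\,(q+o(1)).$$

On $S$, the entries of $\psi$ and of $\psi'$ are constant up to a factor $1+o(1)$. So (12) yields $\langle\varphi_S,\varphi_S'\rangle=\langle\psi_S,\psi'_S\rangle(q+o(1))$. Summing over $S$, and using $\|\psi\|,\|\psi'\|\le1+o(1)$, we obtain

$$q=\langle\psi,\psi'\rangle\,q+o(1).$$

It remains to show that $\langle\psi,\psi'\rangle\le1-c$. If $\max(z,z')\ge C_2t$ for a large constant $C_2$, then one of $\|\psi\|,\|\psi'\|$ is at most $1/2$, and we are done.

Otherwise take a much larger constant $C_3$, and consider $j\in[C_3nt,\,2C_3nt]$. For these indices $D_j\asymp C_3t$, so

$$|\psi_j-\psi_j'|\ge\frac{|\kappa-\kappa'|-CC_2|\kappa|/C_3}{\sqrt d\,D_j}\ge\frac c{C_3\sqrt{nt}} .$$

Thus $\|\psi-\psi'\|^2\ge c$. Since $2\langle\psi,\psi'\rangle=\|\psi\|^2+\|\psi'\|^2-\|\psi-\psi'\|^2$, the claim follows. ∎

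**Proof of Corollary 4.** For (i), apply Theorem 2 with $\kappa=1-(1-\theta)\eta/b$. By (2) and $b\le n/2$, we have $\kappa\le3/4$. If $d\gg n^2$, Theorem 3(a) shows that $g_\kappa$ and $g_1$ both align with $\xi_1$. If $d\ll n^2$, apply Theorem 3(c) to the pair $\{\kappa,1\}$.

For (ii), Lemma 1(a) gives $\kappa_*=\theta+\tilde O(1/n)$, so SGD follows $g_\theta$ by Theorem 2. Theorem 3(c) for the pair $\{1,\theta\}$ gives orthogonality to $g_1$. If $b\ll\sqrt d$, use Theorem 3(a). If $b\gg\sqrt d$, use Theorem 3(c) for the pairs $\{\theta,0\}$ and $\{\frac{2b-1}{n-1},\theta\}$. ∎

## C Proof of Auxiliary Lemmas

### C.1 Proof of Lemma 1

Up to constant factors, the spacings of the $\lambda_j$ are those of $n$ uniform points. W.h.p. the largest spacing is $O(\ell/n)$, and $\lambda_1-\lambda_2\ge1/(n\ell)$. By Chernoff bounds, w.h.p. $1-\lambda_j\asymp j/n$ for all $j\ge C\ell$. This gives (a). Part (b) is (T3) with $Q=I$.

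For (c) we adapt the isolation argument of Mulmuley et al. (1987). Leave the samples unsorted, so that the $\lambda_i$ are i.i.d. Condition on $E$ with $I+\kappa E\succ0$.

Then $\mu$ is the top eigenvalue of $(I+\kappa E)^{1/2}\Lambda(I+\kappa E)^{1/2}$. As a function of $(\lambda_i)$, it is convex, nondecreasing and homogeneous of degree one. Euler's identity and $\mu\ge\max_i\lambda_i$ give $\sum_i\partial_i\mu\ge1$ almost everywhere.

Let $\mu^{(i)}$ be the top eigenvalue of $G_\kappa$ with row and column $i$ removed. It does not depend on $\lambda_i$. If the top gap is at most $\delta$, interlacing gives $0\le\mu-\mu^{(i)}\le\delta$ for every $i$. Integrating first over $\lambda_i$, whose density is bounded, we get

$$\mathbb P(\text{gap}\le\delta)\le\sum_i\mathbb E\big[\partial_i\mu\cdot\mathbf 1\{0\le\mu-\mu^{(i)}\le\delta\}\big]\le Cn\delta .$$

Take $\delta=1/(n\ell)$. ∎

### C.2 Proof of Lemma 2

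Let $P_s$ project onto the coordinates in $[2^s,2^{s+1})$. Then

$$B=\sum_s\big(P_sBP_{\le s}+P_{<s}BP_s\big).$$

Put $Y=\sum_s\Delta^{-1/2}P_sBP_{\le s}$ and $Y'=\sum_sP_{<s}BP_s\Delta^{-1/2}$. Each sum has $O(\ell)$ terms. Each term has norm at most $Ca$, because $\Delta_{jj}\ge cj/n$. ∎

### C.3 Proof of Lemma 3

Let $\Pi_k=(A+Z_k)\cdots(A+Z_1)$, $p=2\ell^2$ and $\mathfrak m=\max_{0\le k\le T}\|\Pi_k\|_{(p)}\ge1$. The terms in

$$\Pi_k-A^k=\sum_{j=1}^kA^{k-j}Z_j\Pi_{j-1}$$

are martingale differences. We have $\|\Gamma^{1/2}A^j\|^2\le\max_{0\le x\le1}(1-x)x^j\le1/(j+1)$ and $\|Z_j\|\le Ca$.

Multiply the identity by $\Gamma^{1/2}$ and apply (T1). This gives $\|\Gamma^{1/2}\Pi_k\|_{(p)}\le(k+1)^{-1/2}+\tilde O(a\mathfrak m)$. Since $\|W-\Gamma^{1/2}\|\le\tau$, the factorization of $Z_j$ yields

$$\begin{aligned}\|A^{k-j}Z_j\Pi_{j-1}\|_{(p)}&\le a\big(\|A^{k-j}W\|\,\mathfrak m+\|W\Pi_{j-1}\|_{(p)}\big)\\&\lesssim a\mathfrak m\big((k-j+1)^{-1/2}+j^{-1/2}+\tau+a\big).\end{aligned}$$

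A second application of (T1) gives

$$\|\Pi_k-A^k\|_{(p)}^2\lesssim\mathfrak m^2a^2(1+T\tau^2+Ta^2)\ll\mathfrak m^2 .$$

Hence $\mathfrak m\le1+o(\mathfrak m)$. It follows that $\mathfrak m\le2$ and $\max_k\|\Pi_k-A^k\|_{(p)}=o(1)$. Finally, Markov's inequality gives $\mathbb P(\|Y\|>e\|Y\|_{(p)})\le ne^{-p}$ for any random matrix $Y$. ∎

### C.4 Proof of Lemma 4

Let $\epsilon_0=\tilde O(\epsilon)$ be the bound on $\|E\|$ in Lemma 1(b). View $\mathcal R$ as a function $\mathcal R(\Lambda,E)$, where $\Lambda$ is diagonal with entries in $[\lambda_-,1]$ and $E$ is symmetric with $\|E\|\le2\epsilon_0$.

Its Neumann series in $E$ starts at degree two. The term of degree $k$ comes from a $k$-linear map of norm at most $(C\ell)^k$, and the derivative of this map in $\Lambda$ obeys the same kind of bound. So $\|\mathcal R\|\lesssim\epsilon^2$. Moreover, in operator norm, $\mathcal R$ is $\tilde O(\epsilon)$-Lipschitz in $E$ and $\tilde O(\epsilon^2)$-Lipschitz in $\Lambda$.

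Let $\chi$ equal one on $[0,1]$, vanish on $[2,\infty)$ and be linear in between. Put

$$\hat E=\chi(\|E\|/\epsilon_0)\,E,\qquad\hat{\mathcal R}=\mathcal R(\Lambda,\hat E).$$

Then $\hat{\mathcal R}=\mathcal R$ w.h.p. The map $\Xi\mapsto\hat E$ is $C$-Lipschitz on $\mathbb R^{d\times n}$, since it vanishes unless $\|E\|\le2\epsilon_0$, in which case $\|\Xi\|\le2$.

Apply (T2) to $y^\top\hat{\mathcal R}_{[j]}y$ for $y$ in a $1/4$-net of the unit sphere of $\mathbb R^j$, which has at most $9^j$ points. W.h.p., for all $j$,

$$\|(\hat{\mathcal R}-\mathbb E_\Xi\hat{\mathcal R})_{[j]}\|\lesssim\epsilon\sqrt{j/d}=\epsilon^2\sqrt{j/n}.$$

It remains to identify the mean. For every signed permutation matrix $\Sigma$,

$$\mathcal R(\Sigma\Lambda\Sigma^\top,\Sigma E\Sigma^\top)=\Sigma\,\mathcal R(\Lambda,E)\,\Sigma^\top,$$

and $\Sigma\hat E\Sigma^\top$ has the same law as $\hat E$. Sign changes show that $\mathbb E_\Xi\hat{\mathcal R}$ is diagonal, say with entries $r_j(\Lambda)$. Transpositions show that $r_j(\Lambda)=r_1(\Lambda')$, where $\Lambda'$ is $\Lambda$ with $\lambda_1$ and $\lambda_j$ exchanged. Thus

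$$|r_j-r_1|\lesssim\epsilon^2(\lambda_1-\lambda_j)\lesssim\epsilon^2j/n .$$

Take $r=r_1$. ∎

### C.5 Proof of Lemma 5

Apply (T3) with $Q=I$, with $Q=\Xi_{S^c}R^S\Xi_{S^c}^\top$, and with $B$ obtained by stacking $R^S\Xi_{S^c}^\top$ on $R'^S\Xi_{S^c}^\top$. These matrices are independent of $\Xi_S$.

Take a union bound over $S$ and over a parameter grid of mesh $n^{-20}$. Use only the grid points at which the submatrices indexed by $S^c$ are at least $I/(2n)$, a condition that is also independent of $\Xi_S$. Moving admissible parameters to the nearest grid point changes $R^S$ and $R'^S$ by $O(n^{-18})$. This is negligible because $d\le n^2$.

To obtain (9) and (10), use $\Xi_{S^c}^\top\Xi_{S^c}=I+\tilde O(\epsilon)$ and the interlacing bounds

$$\|R^S\|\le1/\sigma,\qquad\|R^S\|_F\le\|R\|_F,\qquad0\le\operatorname{tr}R-\operatorname{tr}R^S\le s/\sigma .\qquad∎$$

### C.6 Proof of Lemma 6

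We follow the self-consistent equation of Pastur (1972) along the real axis. Put

$$f(z)=\frac tn\sum_j\frac1{z+D_j},\qquad\Phi(z)=z+f(z).$$

For $\ell/n\le z\le1$, Lemma 1(a) gives $z+D_j\asymp z+j/n$. Hence

$$f(z)\le C\ell t,\qquad-f'(z)\asymp t/z,\qquad f''(z)\asymp t/z^2.\tag{13}$$

So $\Phi$ is convex, with a minimizer $z_\circ\asymp t$. Fix a constant $c_0$ with $2c_0t\le z_\circ$.

Let $x_*=o(1)$ be the value of $x$ in the statement, and let $x$ vary in $[x_*,1]$. Then $m(x)$ is decreasing and $z(x)$ is increasing. Let $x_0$ be the smallest such $x$ with

$$z(x)\ge c_0t\quad\text{and}\quad m(x)\le\ell^2t .$$

Both conditions hold at $x=1$, where $z\ge1/2$.

For $x\ge x_0$ we have $\|R\|_F^2\le\operatorname{tr}R/\sigma\lesssim n/\sigma$. Put $\vartheta=(n\sigma)^{-1/2}+\epsilon$. The Schur complement formula and (9) with $s=1$ give

$$1/R_{jj}=z+D_j+\tilde O(\vartheta t).$$

For large $C_1$ the error is $o(t)$. Inverting and summing over $j$, we obtain

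$$R_{jj}\le C/t,\qquad m=f(z)+\tilde O(\vartheta t),\qquad x=\Phi(z(x))+\tilde O(\vartheta t).\tag{14}$$

Suppose $z(x_0)<z_\circ$. Then $z(x_1)=z_\circ$ for some $x_1>x_0$, and (14) gives $\Phi(z(x_0))-\Phi(z_\circ)\lesssim\vartheta t$. Since $\Phi''\ge c/t$ on $[c_0t,z_\circ]$, we conclude that in all cases

$$z(x_0)\ge z_\circ-o(t)>c_0t .$$

Also $m(x_0)\le C\ell t<\ell^2t$, by (13) and (14). Neither condition defining $x_0$ is tight, so $x_0=x_*$ by continuity.

This proves the bounds on $z$, $m$ and $R_{jj}$. The bound on $\|\psi\|^2=-f'(z)$ follows from (13), $f'(z_\circ)=-1$ and $z\ge z_\circ-o(t)$.

Finally, let $\sigma\gg1/n$, so that $\vartheta\ll1$. By (14), $\Phi$ varies by at most $\sigma+\tilde O(\vartheta t)\ll t$ on the interval $[z(x_*),\,z(x_*+\sigma)]$. By (13), $\Phi''\ge c/t$ on $[c_0t,Ct]$ and $\Phi'\ge1/2$ beyond it. The interval therefore has length $\ll t$. On the other hand, its length is at least

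$$m(x_*)-m(x_*+\sigma)\ge\frac{t\sigma}{2n}\|R(x_*)\|_F^2 .$$

Hence $\sigma^2\|R\|_F^2\ll n\sigma$. ∎
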